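# INEXACT PROXIMAL STEPS FOR SECTORIAL OPERATORS: CONSTANT RELATIVE ERRORS DO NOT SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Pennanen, and Svaiter proved that proximal subproblems may be solved with a constant relative error when the inverse of the operator is hypomonotone. We show that an arbitrarily small angular relaxation of their hypothesis destroys this tolerance. We consider methods that see the operator only through approximate solutions of subproblems, with regularization parameters bounded above and away from zero. For every $K>1$ we construct a Lipschitz operator on $\ell^2$ with a unique zero, all of whose resolvents are everywhere defined and $K$-Lipschitz. However small the relative tolerance, admissible errors can keep any method that works in the span of its data away from that zero forever. For arbitrary deterministic or randomized methods, no complexity bound holds uniformly over the class. The errors must instead be of order $\|v\|^p$, where $v$ is the residual. We prove that the critical order $p$ exceeds $1$, is at most $(K+1)/2$, and grows linearly with $K$. The upper bound comes from a method that reduces the residual at a polynomial, dimension-free rate.

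**Key words.** proximal point algorithms, relative errors, hypomonotone operators, sectorial operators, oracle complexity

**AMS subject classifications.** 47J25, 90C30, 90C60

## 1. Introduction.

Let $H$ be a real Hilbert space and $T:H\to\mathcal P(H)$ an operator whose zeroes are sought. A proximal method replaces this problem by a sequence of subproblems. Each has a *center* $z\in H$ and a *parameter* $\gamma>0$, and its *answer* is a pair $(y,v)$ with

$$v\in T(y),\qquad y+\gamma v-z=e,\tag{1}$$

where $e$ is the error. The classical method takes $y$ as the next center. For maximal monotone operators with zeroes, Rockafellar [14] proved weak convergence when the errors are summable and the parameters are bounded away from zero.

Solodov and Svaiter [17, 18] found that $\|e\|$ need only be a fixed fraction of $\gamma\|v\|$ or of $\|y-z\|$, provided that the next center is corrected by a projection or extragradient step. In another direction, Pennanen [13] replaced monotonicity of $T$ by $\rho$-hypomonotonicity of $T^{-1}$, now usually called cohypomonotonicity. Iusem, Pennanen, and Svaiter [9] showed that the two advances are compatible: constant relative errors are harmless for such operators when the parameters stay above $2\rho$ by a fixed margin.

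Cohypomonotonicity has since been studied extensively [1, 2, 5], as have variants that compare each point of the graph only with a solution [4, 6]. The counterexamples in [7, 17] concern particular iterations, such as those with too small a parameter or without the correction step. We ask whether a more elaborate correction, using all past information, could carry the result of [9] to operators whose subproblems are well conditioned but whose resolvents are not nonexpansive.

Consider the condition

$$\langle x-y,u-v\rangle\ge-\kappa\|x-y\|\,\|u-v\|-\rho\|u-v\|^2\quad\text{for all }u\in T(x),\ v\in T(y),\tag{2}$$

where $\kappa\in[0,1)$ and $\rho\ge0$. Throughout the paper,

$$K=(1-\kappa^2)^{-1/2}.$$

For $\kappa=0$, (2) is the global form of the hypothesis in [9]. For $\rho=0$, it says exactly that all resolvents $(I+\gamma T)^{-1}$ are $K$-Lipschitz. Given $\sigma>0$ and $p\ge1$, we call an answer *admissible* if

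$$\|e\|\le\sigma\min\{\|v\|,\|v\|^p\}.\tag{3}$$

The case $p=1$ is the constant relative error criterion (12) of [9]. As in that paper, a method has to succeed whichever admissible answers it receives.

Our main result, Theorem 1, shows that this is impossible for every $\kappa>0$. It provides one Lipschitz operator on $\ell^2$, satisfying (2) with $\rho=0$, with the following property. For each $\sigma>0$ and each compact range of positive parameters, there is a closed subspace $V$ on which $\|T\|$ is bounded away from zero, although every subproblem centered in $V$ has an admissible answer in $V\times V$. No extragradient, inertial, or anchoring step can leave $V$. A rotation argument then rules out uniform complexity bounds for all methods, including randomized ones.

The obstruction lies in the error criterion, since errors of higher order can be tolerated (Theorem 2). Writing $p^*(\kappa)$ for the critical order, defined in section 5, we obtain

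$$p^*(0)=1,\qquad 1+cKe^{-C/\kappa}\le p^*(\kappa)\le\frac{K+1}{2}\quad(0<\kappa<1),\tag{4}$$

with absolute constants $c,C>0$. Thus, within the family (2), the operators of [9] form exactly the case in which constant relative errors suffice. Moreover, $p^*$ has order $K$ as $K\to\infty$. We do not determine its exact value, and our constants are far from optimized.

Several ingredients are borrowed. Classes like (2) are described by scaled relative graphs [15], and a differential form of the angle condition appears in [10]. Lemma 1 is related to the Lipschitz retractions of infinite dimensional balls onto spheres [3]. Coupling geometrically spaced scales through the kernel $1/j$ is the idea behind the linear example of McIntosh and Yagi [11]. The rotation argument goes back to Nemirovsky and Yudin [12]. Section 5 combines parameter continuation with the regret estimate of Zinkevich [20].

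## 2. Sectorial operators.

We identify operators with their graphs. When two points are under consideration, $\Delta$ denotes the difference between the values of a quantity at those points.

DEFINITION 1. *An operator satisfying (2) is $(\kappa,\rho)$-sectorial. If $\rho=0$, it is $\kappa$-sectorial.*

PROPOSITION 1. *For $\xi,\eta\in H$ the following are equivalent:*

- (a) $\langle\xi,\eta\rangle\ge-\kappa\|\xi\|\|\eta\|$;
- (b) $t\|\xi\|\le K\|\eta+t\xi\|$ *for all* $t>0$;
- (c) $\|\eta\|\le K\|\eta+t\xi\|$ *for all* $t>0$.

*They imply*

- (d) $\langle t\xi,\eta+t\xi\rangle\ge-\frac{K-1}{2}\|\eta+t\xi\|^2$ *for all* $t>0$.

*Proof.* If $\langle\xi,\eta\rangle\ge0$, then (a)–(c) all hold. Otherwise
$$\min_{t>0}\|\eta+t\xi\|^2=\|\eta\|^2-\langle\xi,\eta\rangle^2/\|\xi\|^2,$$
so (a) and (c) are equivalent. Exchanging $\xi$ and $\eta$ gives the equivalence with (b).

Put $A=t\|\xi\|$ and $B=\|\eta\|$. Since $K^{-2}+\kappa^2=1$, the Cauchy–Schwarz inequality gives $(B^2-A^2)/K+2\kappa AB\le A^2+B^2$. By (a), it follows that $B^2-A^2\le K\|\eta+t\xi\|^2$. Now (d) follows from the identity $2\langle t\xi,\eta+t\xi\rangle=\|\eta+t\xi\|^2+A^2-B^2$. □

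By (b), Hilbert direct sums of $\kappa$-sectorial operators are $\kappa$-sectorial. As in [9], the Yosida regularization removes $\rho$.

PROPOSITION 2. *If $T$ is $(\kappa,\rho)$-sectorial and $\rho'=\rho/(1-\kappa)$, then $\{(y+\rho'v,v):(y,v)\in T\}$ is $\kappa$-sectorial.*

*Proof.* With $x=y+\rho'v$ we have $\|\Delta y\|\le\|\Delta x\|+\rho'\|\Delta v\|$. Hence
$$\langle\Delta x,\Delta v\rangle\ge-\kappa\|\Delta x\|\|\Delta v\|+(\rho'-\kappa\rho'-\rho)\|\Delta v\|^2,$$
and the last coefficient is zero. □

PROPOSITION 3. *Let $T:H\to H$ be Lipschitz and $\kappa$-sectorial. Then $T+tI$ is bijective for all $t>0$. If also $\|\Delta T\|\ge\mu\|\Delta x\|$ for some $\mu>0$, then $T$ is bijective.*

*Proof.* By the contraction principle, $T+tI$ is bijective for large $t$. Whenever it is bijective, its inverse is $(K/t)$-Lipschitz by Proposition 1(b). The contraction principle then shows that $T+t'I$ is bijective for $|t-t'|<t/K$. Repeating this step reaches every positive value.

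Under the additional hypothesis, the inverses are $(K/\mu)$-Lipschitz by Proposition 1(c), so the same argument reaches $0$. □

## 3. Operators with almost invariant subspaces.

The operators built here act on a chain of levels $0,\dots,m$. Each level has a visible and a hidden component. On a set that nearly fills the visible subspace, the hidden output vanishes, while the visible output at level $l$ carries a mark of size $g^l$, with $g>1$. The correction that produces this behavior at level $l$ can be decoded from either of two signals at earlier levels. Sharing the decoding between them lets both decoders be contractions, even though the marks grow.

Let $E=\ell^2$, let $S$ be its unit sphere, and put $Y=L^2([0,1];E)$. We first define the marks.

LEMMA 1. *There is a map $\Theta:Y\times S\to Y$ such that, with $\Pi(f,\omega)=\Theta(f,\omega)-f$,*

- (i) $\|\Pi\|\le4$;
- (ii) *$\Pi$ is $6$-Lipschitz in $f$ and $2$-Lipschitz in $\omega$;*
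- (iii) *$\|\Theta(f,\omega)\|\ge1$ and $\|\Theta(f,\omega)-\Theta(f',\omega')\|\ge\frac12\|\omega-\omega'\|$ for all $f,f',\omega,\omega'$.*

*Proof.* Set
$$\ell(s)=1+\|f(s)\|,\qquad \tau(s)=\Big(\int_0^s\ell^2\Big)^{1/2},\qquad \chi(s)=\min\{1,(2-\tau(s))_+\},$$
and define $\Pi(f,\omega)=\chi\,(\ell\omega-f)$. The function $\tau$ increases continuously from $0$ to a value at least $1$.

Outside the interval $\{\tau\le2\}$ we have $\chi=0$. On that interval, the $L^2$ norms of $\ell$ and $\ell\omega-f$ are at most $2$ and $4$, respectively. This proves (i) and the Lipschitz bound in $\omega$.

Use primes for the quantities associated with $f'$. Then $|\ell-\ell'|\le\|f(\cdot)-f'(\cdot)\|$ pointwise, and $\sup|\chi-\chi'|\le\|f-f'\|$. By symmetry, assume $\{\tau'\le2\}\subset\{\tau\le2\}$. In the identity
$$\Pi(f,\omega)-\Pi(f',\omega)=(\chi-\chi')(\ell\omega-f)+\chi'\big((\ell-\ell')\omega-(f-f')\big),$$
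the two terms have norms at most $4\|f-f'\|$ and $2\|f-f'\|$. This proves (ii).

For (iii), assume by symmetry that $\{\tau\le1\}\subset\{\tau'\le1\}$. On the smaller interval, $\Theta(f,\omega)=\ell\omega$, $\Theta(f',\omega')=\ell'\omega'$, and $\int\ell^2=1$. Both assertions follow, because pointwise
$$\ell\|\omega-\omega'\|\le\|\ell\omega-\ell'\omega'\|+|\ell-\ell'|\le2\|\ell\omega-\ell'\omega'\|.\qquad\square$$

We use three classical facts.

- *Kirszbraun's theorem* [19]. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- *Hilbert's inequality* [8, Chapter IX]. The matrix $(1/(i+j+1))_{i,j\ge0}$ has norm at most $\pi$ on $\ell^2$.
- *Positive definiteness of the Gaussian kernel* [16]. There is a map $\Omega:\ell^2(Y)\to S$ with $\langle\Omega(w),\Omega(w')\rangle=\exp(-\|w-w'\|^2)$.

In particular, $\|\Delta\Omega\|$ is an increasing function of $\|\Delta w\|$, and

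$$\min\{1,\|\Delta w\|\}\le\|\Delta\Omega\|\le\sqrt2\,\|\Delta w\|.\tag{5}$$

Fix integers $m>W\ge2$, and put
$$q=1-\frac1{2000},\qquad g=\Big(1+\frac1{2000}\Big)^{1/W},\qquad d=402W^2,\qquad H_W=\sum_{j=1}^W\frac1j.$$
Let $a_j=1/(jH_W)$ for $1\le j\le W$, and $a_j=0$ otherwise. Thus $\sum_j a_j=1$.

We work in $\mathcal H=(Y\times E)^{m+1}$. Its points are written $X=(X_l)_{l=0}^m$, with $X_l=(f_l,h_l)$. The visible subspace is
$$\mathcal V=\{X:h_l=0\text{ for all }l\}.$$
For $0\le l\le m$ define
$$\omega_l(X)=\Omega\big(0,\dots,0,\ g^{-(l+1)}f_{l+1},\dots,g^{-m}f_m,\ 0,\dots\big),$$
where $g^{-k}f_k$ occupies position $k$. For any two points, the numbers $s_l=\|\Delta\omega_l\|$ are nonincreasing in $l$.

Set $u_0(X)=\tilde N_0(X)=X_0$. For $l\ge1$ set

$$\begin{aligned}
u_l(X)&=X_l+\big(0,\ 200g^l\omega_l(X)\big),\\
P_l(X)&=g^l\big(\Pi(g^{-l}f_l,\omega_l(X)),\ -200\,\omega_l(X)\big),\\
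\tilde N_l(X)&=u_l(X)+P_l(X)=\big(g^l\Theta(g^{-l}f_l,\omega_l(X)),\ h_l\big).
\end{aligned}\tag{6}$$

For $X\in\mathcal V$, let $X^\sharp$ be obtained by replacing $f_0$ with $d\,\Theta(f_0/d,\omega_0(X))$. This changes none of the $\omega_l$, and $\|X^\sharp-X\|\le4d$. Put $M=\{X^\sharp:X\in\mathcal V\}$. We shall extend $\tilde N$ from $M$ to $\mathcal H$ in a different way.

By Lemma 1 and (5), the increment of the first component of $g^{-l}P_l$ has norm at most
$$\min\{8,\,6g^{-l}\|\Delta f_l\|\}+2s_l\le10s_{l-1}.$$
Since $\sqrt{10^2+200^2}\,g^W\le200.5\,q$, we get

$$\|\Delta P_l\|\le200.5\,q\,g^ks_k\qquad(0\le k<l\le k+W).\tag{7}$$

For two points of $M$, (6) and Lemma 1(iii) give

$$\|\Delta u_k\|\ge200g^ks_k,\quad \|\Delta\tilde N_k\|\ge\tfrac12g^ks_k\quad(k\ge1),\qquad \|\Delta X_0\|\ge\tfrac d2s_0.\tag{8}$$

By (7) and (8), the following prescriptions, made for $X\in M$, define maps unambiguously:
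$$U_{lk}(u_k(X))=\frac{200}{200.5}P_l(X),\qquad B_{lk}(\tilde N_k(X))=\frac{0.5}{200.5}P_l(X)\qquad(1\le k<l\le k+W),$$
$$C_l(X_0)=P_l(X)\qquad(1\le l\le W).$$
The same inequalities show that $U_{lk}$ and $B_{lk}$ are $q$-Lipschitz, and that $C_l$ is $W^{-2}$-Lipschitz. Extend them to all of $Y\times E$ by Kirszbraun's theorem.

Now define $N:\mathcal H\to\mathcal H$ recursively by $N_l=u_l+\Phi_l$, where

$$\Phi_0=0,\qquad \Phi_l=C_l(X_0)\quad(1\le l\le W),\qquad
\Phi_l=\sum_{k=l-W}^{l-1}a_{l-k}\big[U_{lk}(u_k)+B_{lk}(N_k)\big]\quad(l>W).\tag{9}$$

For two arbitrary points of $\mathcal H$, write
$$\mu_l=\|\Delta u_l\|,\qquad\nu_l=\|\Delta N_l\|,\qquad\varphi_l=\|\Delta\Phi_l\|,\qquad\psi_l=\|\Delta u_l-\Delta X_l\|.$$
Norms of scalar sequences are Euclidean unless indicated otherwise.

LEMMA 2.

- (i) *$N=\tilde N$ on $M$.*
- (ii) *For any two points of $\mathcal H$,*

$$\varphi_l\le q\sum_{k<l}a_{l-k}(\mu_k+\nu_k),\qquad \|\mu+\nu\|\le4000\min\{\|\mu\|,\|\nu\|\}.\tag{10}$$

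- (iii) *There is $\Lambda\ge1$, depending only on $W$, such that*
$$\Lambda^{-1}\|\Delta X\|\le\|\Delta N\|\le\Lambda\|\Delta X\|,\qquad\|\Delta\tilde N\|\le\Lambda\|\Delta X\|.$$

*Proof.* (i) On $M$, induction on $l$ in (9) gives $\Phi_l=P_l$.

(ii) For $l>W$, the first inequality follows from (9). For $1\le l\le W$, it follows from $\mu_0=\nu_0=\|\Delta X_0\|$ and $2qa_l\ge W^{-2}$. Young's convolution inequality now yields $\|\varphi\|\le q\|\mu+\nu\|$. Since $|\mu_l-\nu_l|\le\varphi_l$, the sequence $\mu+\nu$ is bounded termwise by both $2\mu+\varphi$ and $2\nu+\varphi$. Thus $(1-q)\|\mu+\nu\|\le2\min\{\|\mu\|,\|\nu\|\}$.

(iii) Let $f=(f_l)$. By (5),
$$\sum_{l\ge1}g^{2l}s_{l-1}^2\le2\sum_{l\ge1}\sum_{k\ge l}g^{2(l-k)}\|\Delta f_k\|^2\le\frac{2\|\Delta f\|^2}{1-g^{-2}}.$$
Hence $\|\psi\|$ and $\|\Delta\tilde N-\Delta X\|$ are at most $\|\Delta f\|$ times a constant depending only on $W$. The first component of $u_l$ is $f_l$, so $\|\Delta f\|\le\min\{\|\Delta X\|,\|\mu\|\}$. Therefore $\|\Delta X\|$ and $\|\mu\|$ are comparable, and (ii) compares $\|\mu\|$ with $\|\nu\|=\|\Delta N\|$. □

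We next give the levels different scales. Let $\lambda=10^{-6}$ and $t_l=\lambda^l$, and let $D$ multiply level $l$ by $t_l$. Define
$$F(x)=N(Dx).$$

LEMMA 3. *If $\kappa\in(0,1)$ and $W=\lceil\exp(10^8/\kappa)\rceil$, then $F$ is $\kappa$-sectorial for every $m>W$.*

*Proof.* Take two distinct points, put $\xi_l=\|\Delta x_l\|$, and use the preceding notation with $X=Dx$. By (5) and (6), $\psi_l\le300\sum_{k>l}t_k\xi_k$. Consequently $\mu_l\le2t_l\|\xi\|$, and
$$\sum_l\xi_l\psi_l\le300\sum_{l<k}\lambda^{(k-l)/2}(\sqrt{t_l}\,\xi_l)(\sqrt{t_k}\,\xi_k)\le\frac12\sum_lt_l\xi_l^2.$$
It follows that

$$-\langle\Delta x,\Delta F\rangle\le\sum_l\big(\xi_l\varphi_l-\tfrac12t_l\xi_l^2\big).\tag{11}$$

Put $\tau=\|\nu\|/\|\xi\|$, which is positive by Lemma 2(iii). Split the levels into the initial segment $I=\{l:t_l\ge\tau\}$ and its complement $J$. Either may be empty. Let $\eta=\pi/H_W$. Then $\|a\|\le\eta$, and by Hilbert's inequality the matrix $(a_{l-k})_{l\in J,\,k\in I}$ has norm at most $\eta$.

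By (10) and the Cauchy–Schwarz inequality, $\varphi_l\le4000\eta\|\nu\|$ for all $l$. Since $\sum_{l\in I}t_l^{-1}\le2/\tau$,

$$\sum_{l\in I}\big(\xi_l\varphi_l-\tfrac12t_l\xi_l^2\big)\le\sum_{l\in I}\frac{\varphi_l^2}{2t_l}\le(4000\eta)^2\|\xi\|\|\nu\|.\tag{12}$$

For $l\in J$, split the sum in (10) according to whether $k\in I$ or $k\in J$. In the second part use $\mu_k+\nu_k\le2\mu_k+\varphi_k$. Writing a subscript $J$ for restriction to $J$, Young's inequality gives
$$\|\varphi_J\|\le4000\eta\|\nu\|+2\|a\|\,\|\mu_J\|_1+q\|\varphi_J\|.$$
Here $\|\mu_J\|_1\le2\|\xi\|\sum_{l\in J}t_l\le4\|\nu\|$. Therefore

$$\sum_{l\in J}\xi_l\varphi_l\le\|\xi\|\|\varphi_J\|\le2000\cdot4008\,\eta\,\|\xi\|\|\nu\|.\tag{13}$$

Since $H_W>\log W$, we have $\eta\le10^{-7}\kappa$. The coefficients in (12) and (13) thus add up to less than $\kappa$, and (11) completes the proof. □

To exploit large values of $K$, we bring the scales closer together. For $n\ge1$ put $R=D^{1/n}$, and define on $\mathcal H^n$

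$$F_n(x^1,\dots,x^n)=\big(-Rx^2,\dots,-Rx^n,\ N(Rx^1)\big).\tag{14}$$

In particular, $F_1=F$.

LEMMA 4. *Choose $W$ as in Lemma 3 for the value $1/2$. There is an absolute constant $K_1$ such that $F_n$ is $\kappa$-sectorial whenever $K\ge K_1n$.*

*Proof.* We first prove an estimate for $N$. Suppose that $t>0$, that $X,X'\in\mathcal H$, and that the vectors $r_l=\Delta N_l+(t/t_l)\Delta X_l$ satisfy $\|r_l\|\le\max\{1,t/t_l\}\,b_l$. We claim that

$$\|\Delta N\|\le5\Lambda\|b\|,\qquad\|\Delta X\|\le5\Lambda^2\|b\|.\tag{15}$$

Let $X''_l=X_l-(t_l/t)r_l$ when $t_l<t$, and $X''_l=X_l$ otherwise. Then $\|X''-X\|\le\|b\|$. The vector
$$N(X'')-N(X')+tD^{-1}(X''-X')$$
equals $N(X'')-N(X)$ plus the restriction of $r$ to the levels with $t_l\ge t$. Its norm is therefore at most $2\Lambda\|b\|$. Since $F$ is $\frac12$-sectorial, Proposition 1(c) gives $\|N(X'')-N(X')\|\le4\Lambda\|b\|$. Lemma 2(iii) now yields (15).

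Next take two points of $\mathcal H^n$ and $t>0$, and put $r=\Delta F_n+t\Delta x$. Write $Z^i=R\Delta x^i$ for $i\le n$, and $Z^{n+1}=-\Delta[N(Rx^1)]$. With $\zeta_l=t\,t_l^{-1/n}$ we have

$$Z_l^{i+1}=\zeta_lZ_l^i-r_l^i\qquad(1\le i\le n).\tag{16}$$

Let $b_l=\sum_i\|r_l^i\|$, so that $\|b\|\le\sqrt n\,\|r\|$. Iterating (16) gives
$$\|\zeta_l^nZ_l^1-Z_l^{n+1}\|\le\max\{1,\zeta_l^n\}\,b_l.$$
Since $\zeta_l^n=t^n/t_l$, estimate (15), with $t^n$ in place of $t$, bounds $Z^{n+1}$ and $Z^1$.

Running (16) forward if $\zeta_l\le1$, and backward otherwise, gives $\|Z_l^i\|\le\|Z_l^1\|+\|Z_l^{n+1}\|+b_l$. Hence $\|Z^i\|\le11\Lambda^2\|b\|$ for all $i$. As $\Delta F_n=-(Z^2,\dots,Z^{n+1})$, we obtain $\|\Delta F_n\|\le11\Lambda^2n\|r\|$. Apply Proposition 1(c) with $K_1=11\Lambda^2$. □

The next proposition collects what we need from this section.

PROPOSITION 4. *There are absolute constants $c,C>0$ with the following property. For each $\kappa\in(0,1)$ there exist an integer $W\ge2$ and numbers $g>1$, $\theta\in(0,1)$, $L\ge1$ with*

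$$\frac{\log g}{\log(1/\theta)}\ge2cKe^{-C/\kappa}.\tag{17}$$

*For every $m>W$ there exist a separable Hilbert space $H_m$, a closed subspace $V_m$, an $L$-Lipschitz $\kappa$-sectorial bijection $T_m:H_m\to H_m$, and an $L$-Lipschitz map $\tilde T_m:V_m\to V_m$, such that*

- (a) *$\|\tilde T_m(x)\|\ge g^m$ for all $x\in V_m$;*
- (b) *for each $x\in V_m$ there is $x^\sharp\in V_m$ with $\|x^\sharp-x\|\le L$ and $T_m(x^\sharp)=\tilde T_m(x^\sharp)$;*
- (c) *the zero of $T_m$ has norm at most $Lmg^m\theta^{-m}$.*

*Proof.* If $K<K_1$, take $n=1$ and $W$ as in Lemma 3. Otherwise take $n=\lfloor K/K_1\rfloor$ and $W$ as in Lemma 4. Set $\theta=\lambda^{1/n}$. The left-hand side of (17) is an absolute constant times $n/W$, which gives (17) in both cases.

Let $H_m=\mathcal H^n$, $V_m=\mathcal V^n$, and $T_m=F_n$. Define $\tilde T_m$ by (14) with $\tilde N$ in place of $N$. Both maps are $\Lambda$-Lipschitz. Also $\|\Delta T_m\|\ge\theta^m\|\Delta x\|/\Lambda$, so $T_m$ is bijective by Proposition 3.

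Item (a) follows from Lemma 1(iii), applied at level $m$. For (b), replace $x^1$ by $R^{-1}(Rx^1)^\sharp$ and use Lemma 2(i). This moves $x$ by at most $4d$, because $R$ is the identity at level $0$.

Finally, $\|\tilde T_m(0)\|\le4\sqrt m\,g^m$ by Lemma 1(i), and $\|T_m(0)-\tilde T_m(0)\|\le8d\Lambda$ by the preceding paragraph. The zero of $T_m$ has norm at most $\Lambda\theta^{-m}\|T_m(0)\|$. This proves (c) with $L$ independent of $m$. □

## 4. Nonconvergence results.

In this section $H$ is separable and infinite dimensional.

THEOREM 1. *Let $\kappa\in(0,1)$ and $p_0=1+cKe^{-C/\kappa}$. There is a $1$-Lipschitz, $\kappa$-sectorial operator $T:H\to H$ with a unique zero $x^*$, where $\|x^*\|\le1$, and with all resolvents everywhere defined and $K$-Lipschitz, that has the following property.*

*For every $\sigma>0$ and $\Gamma\ge1$ there exist $\varepsilon\in(0,1)$ and a closed infinite dimensional subspace $V$, with $\operatorname{dist}(x^*,V)\le\sigma$, such that*

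- (i) *$\|T(y)\|\ge\varepsilon$ for all $y\in V$;*
- (ii) *for every $z\in V$ and $\gamma\in(0,\Gamma]$ there is $y\in V$ with $T(y)\in V$ and*
$$\|y+\gamma T(y)-z\|\le\sigma\varepsilon^{p_0};$$
- (iii) *$\operatorname{dist}(T(y),V)\le\sigma\varepsilon^{p_0}$ for all $y\in V$.*

*Proof.* Use Proposition 4, and put
$$\alpha_m=\frac{\theta^m}{Lm^2g^m},\qquad \delta_m=L\alpha_m,\qquad\varepsilon_m=\frac{\theta^m}{2L^2m^3}.$$
Define
$$S_m(x)=\frac{\alpha_m}{Lm}\,T_m(x/\alpha_m),$$
and define $\tilde S_m$ from $\tilde T_m$ in the same way. Both maps are $(1/m)$-Lipschitz. The operator $S_m$ is $\kappa$-sectorial, and its unique zero $x_m^*$ has norm at most $1/m$.

On $V_m$ we have $\|\tilde S_m\|\ge2\varepsilon_m$. Every point of $V_m$ is within $\delta_m$ of a point of $V_m$ where $S_m$ and $\tilde S_m$ agree. In particular,

$$\|S_m(x)-\tilde S_m(x)\|\le2\delta_m/m\le\delta_m\qquad(x\in V_m).\tag{18}$$

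By (17), $g^{-1}\le\theta^{2(p_0-1)}$. Hence $\delta_m/\varepsilon_m^{p_0}$ is at most a constant times $m^{3p_0}\theta^{m(p_0-1)}$, which tends to zero.

Identify $H$ with $\bigoplus_{m>W}H_m$, and let $T=\bigoplus_{m>W}S_m$. The point $x^*=(x_m^*)$ has norm at most $1$, and $\|S_m(x_m)\|\le\|x_m-x_m^*\|$. Thus $T$ maps $H$ into $H$. It is $1$-Lipschitz and $\kappa$-sectorial, and $x^*$ is its only zero. The assertion about resolvents follows from Propositions 1 and 3.

Given $\sigma$ and $\Gamma$, choose $m>\max\{W,\Gamma,1/\sigma\}$ with
$$2\delta_m\le\min\{\sigma,1\}\,\varepsilon_m^{p_0}.$$
Set $\varepsilon=\varepsilon_m$ and $V=\{x\in H:x_m\in V_m\}$. Then $\operatorname{dist}(x^*,V)\le1/m$, and (18) gives (i) and (iii).

For (ii), the map $x\mapsto z_m-\gamma\tilde S_m(x)$ is a contraction of $V_m$. Let $x$ be its fixed point. Choose $y_m\in V_m$ within $\delta_m$ of $x$ such that $S_m(y_m)=\tilde S_m(y_m)$. Take the other components of $y$ from the exact solution $(I+\gamma T)^{-1}(z)$. Then $y$ and $T(y)$ belong to $V$, and the error has norm at most $(1+\gamma/m)\delta_m\le2\delta_m$. □

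COROLLARY 1. *Let $1\le p\le p_0$, and let $T,\sigma,\Gamma,\varepsilon,V$ be as in Theorem 1. Consider a method that starts at a point $x^0\in V$, for instance at $0$, and uses parameters in $(0,\Gamma]$. Suppose that its centers and iterates lie in the linear span of $x^0$ and the answers already received. Then there are admissible answers for which every iterate $x$ satisfies $\|T(x)\|\ge\varepsilon$, and no weak cluster point of the iterates is a zero of $T$.*

*Proof.* By Theorem 1(i), the answers in Theorem 1(ii) satisfy (3). By induction, all centers, answers, and iterates remain in $V$. This subspace is weakly closed and contains no zero. □

*Remark 1.* If also $\gamma\ge1/\Gamma>\sigma$, the same answers satisfy
$$\|e\|\le\frac{\sigma}{1/\Gamma-\sigma}\,\|y-z\|.$$
Thus both error criteria of [9] are covered, with arbitrarily small tolerances. Since $V$ can be chosen to pass arbitrarily close to $x^*$, local convergence fails as well. By Theorem 1(iii), the conclusion persists if the method may also evaluate $T$ with relative error $\sigma$.

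*Remark 2.* An upper bound on the parameters is needed. For $z=0$, Proposition 1(c) gives $\gamma\|v\|\le K(1+\sigma\|v\|)$. A single subproblem with a sufficiently large parameter therefore already solves the original problem to any prescribed accuracy.

We now remove the span restriction. A *method* may choose each center and parameter, and its final output, as any measurable function of the earlier answers and a random seed. It has no other access to the operator.

COROLLARY 2. *Let $\kappa\in(0,1)$, $1\le p\le p_0$, $\sigma>0$, and $\Gamma\ge1$. There is $\varepsilon'>0$ with the following property. For every integer $k$, every method using at most $k$ subproblems with parameters in $(0,\Gamma]$, and every $\eta>0$, there exist a unitary map $U$ and a rule giving admissible answers for $T'=UTU^{-1}$, such that the output $x$ satisfies $\|T'(x)\|\ge\varepsilon'$ with probability at least $1-\eta$.*

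*Proof.* Apply Theorem 1 with $\sigma/2$. As $(y,v)$ ranges over $T\cap(V\times V)$, the open sets
$$\{(z,\gamma):\|y+\gamma v-z\|<\sigma\varepsilon^{p_0}\}$$
cover the separable metric space $V\times(0,\Gamma]$. Choose a countable subcover, given by pairs $(y^j,v^j)$. Let $\{w^j\}$ be dense in $V$, and let $U_0:V\to H$ be a surjective linear isometry.

Simulate the method, answering $(z,\gamma)$ by $(U_0y^j,U_0v^j)$, where $j$ is the first index whose set contains $(U_0^{-1}z,\gamma)$. For a sufficiently large $J$, the following event has probability at least $1-\eta$: all indices used are at most $J$, and the output is within $\varepsilon/2$ of some $U_0w^j$ with $j\le J$.

Choose a unitary map $U$ of $H$ that agrees with $U_0$ on the finite dimensional span of $y^j,v^j,w^j$, $j\le J$. The simulated answers with index at most $J$ are admissible for $T'$. Keep these, and answer all other subproblems exactly. On the event above, the actual and simulated runs coincide. Since $T'$ is $1$-Lipschitz and $\|T'(Uw^j)\|\ge\varepsilon$, we may take $\varepsilon'=\varepsilon/2$. □

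## 5. Convergence analysis for errors of higher order.

Here $H$ is any real Hilbert space, $\kappa\in[0,1)$, and $p>(K+1)/2$. We first treat a $\kappa$-sectorial operator $G$ whose subproblems with parameter $1$ are answered subject to (3).

Since $2(p-1)>K-1$, we can choose $s\in(0,1/(10K)]$ so small that $\beta=(1-s)^{1-p}$ satisfies

$$\beta\le3,\qquad 1+(K-1)s(1+20Ks)^2+3240K^2s^2\le\beta^2.\tag{19}$$

In this section put
$$t_i=(1-s)^i,\qquad J=\lceil s^{-2}\rceil,\qquad A=\frac{12K}{1-1/\beta}.$$

We define procedures $\mathcal S_i(z,b)$ recursively. Each starts from a pair $(x_0,v_0)\in G$ with $\|v_0+t_ix_0-z\|\le3b$, and is meant to return a pair with $\|v+t_ix-z\|\le b$. Procedure $\mathcal S_0(z,b)$ returns the answer to the subproblem with center $z$.

PROCEDURE $\mathcal S_{i+1}(z,b)$. Put $t=t_i$, $h=st$, $b'=b/\beta$, and $r=20Kb'/t$. Let $B$ be the closed ball with center $x_0$ and radius $r$, and let $w_1=x_0$.

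1. Run $\mathcal S_i(z+hw_1,b)$ from $(x_0,v_0)$.
2. For $j=1,\dots,J$, run $\mathcal S_i(z+hw_j,b')$ from the pair returned by the preceding call. Denote its output by $(x_j,v_j)$, and set
$$e_j=v_j+tx_j-z-hw_j,\qquad w_{j+1}=\operatorname{Proj}_B\Big(w_j-\frac{r}{b'\sqrt J}\,e_j\Big).$$
3. Return a pair $(x_j,v_j)$, $1\le j\le J$, that minimizes $\|v_j+t_{i+1}x_j-z\|$.

Thus $\mathcal S_i$ uses $(J+1)^i$ subproblems.

LEMMA 5. *Suppose that $\sigma K\le1/2$ and that the starting pair satisfies*

$$\|v_0+t_ix_0-z\|\le3b,\qquad \sigma\,(2\|v_0\|+2Ab)^p\le b\beta^{-i}.\tag{20}$$

*Then the output of $\mathcal S_i(z,b)$ satisfies $\|v+t_ix-z\|\le b$.*

*Proof.* For $i=0$, Proposition 1(c) and (3) give $\|v\|\le\|v_0\|+K(3b+\sigma\|v\|)$. Hence $\|v\|\le2\|v_0\|+2Ab$, and (3) and (20) bound the error by $b$.

Assume the assertion for $i$, and suppose that (20) holds for $i+1$. Note that $t_{i+1}=t-h$ and $hr=20Ksb'\le2b'$. We first verify (20) for the successive inner calls.

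The call in step 1 satisfies (20) directly. Its output has residual at most $b\le3b'$. By Proposition 1(c), the second component of that output is within $4Kb$ of $v_0$.

Once call $j$ of step 2 has succeeded, we have $\|e_j\|\le b'$ and
$$\|(v_j+tx_j)-(v_0+tx_0)\|\le b'+hr+3b\le12b'.$$
Proposition 1 then gives $x_j\in B$ and $\|v_j-v_0\|\le12Kb$. The starting residual of the next call is at most $b'+hr/\sqrt J\le3b'$.

Consequently, every starting pair $(x,v)$ in step 2 satisfies
$$\|v\|+Ab'\le\|v_0\|+12Kb+Ab/\beta=\|v_0\|+Ab.$$
As $b'\beta^{-i}=b\beta^{-i-1}$, condition (20) holds for every inner call.

It remains to estimate the output. Let $\bar x\in B$ be the mean of $x_1,\dots,x_J$. Since the projection is nonexpansive, expanding $\|w_{j+1}-\bar x\|^2$ and summing gives

$$\frac1J\sum_j\langle e_j,w_j-\bar x\rangle\le\frac{rb'}{\sqrt J}\le srb'.\tag{21}$$

Put $E_j=e_j+h(w_j-x_0)$. Then $\|E_j\|\le b'+hr$ and $E_j-E_k=(v_j-v_k)+t(x_j-x_k)$. By Proposition 1(d),
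$$\frac1J\sum_j\langle E_j,x_j-\bar x\rangle=\frac1{2J^2}\sum_{j,k}\langle E_j-E_k,x_j-x_k\rangle\ge-\frac{K-1}{2t}(b'+hr)^2,$$
where we used $\frac1{2J^2}\sum_{j,k}\|E_j-E_k\|^2\le\max_j\|E_j\|^2$. Since $\|E_j-e_j\|\le hr$ and $\|x_j-\bar x\|\le2r$,

$$\frac1J\sum_j\langle e_j,\bar x-x_j\rangle\le\frac{K-1}{2t}(b'+hr)^2+2hr^2.\tag{22}$$

Finally, $v_j+t_{i+1}x_j-z=e_j+h(w_j-x_j)$. By (21) and (22), the mean of the squared norms of these vectors is at most
$$b'^2+2shrb'+(K-1)s(b'+hr)^2+8h^2r^2.$$
Substituting $hr=20Ksb'$ and using (19), we see that this is at most $\beta^2b'^2=b^2$. □

ALGORITHM 1. Obtain an answer to the subproblem with center $0$. Then, for $i=1,2,\dots$, run $\mathcal S_i(0,t_i)$ from the pair produced by the preceding stage.

THEOREM 2. *Let $\kappa\in[0,1)$, $\rho\ge0$, $\gamma>\rho'=\rho/(1-\kappa)$, and $p>(K+1)/2$. There are positive constants $\sigma,C_1,C_2$, depending only on these numbers, with the following property.*

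*Let $T$ be $(\kappa,\rho)$-sectorial with a zero of norm at most $1$, and suppose that its subproblems with parameter $\gamma$ are answered subject to (3). Apply Algorithm 1 to*
$$G=\{(y+\rho'v,(\gamma-\rho')v):(y,v)\in T\}.$$
*Then, for every $\varepsilon\in(0,1)$, a pair $(y,v)\in T$ with $\|v\|\le\varepsilon$ is found within $C_1\varepsilon^{-C_2}$ subproblems.*

*Proof.* By Proposition 2, $G$ is $\kappa$-sectorial, and it has the same zeroes as $T$. An answer for $T$ with parameter $\gamma$ gives an answer for $G$ with parameter $1$ and the same error. Criterion (3) is preserved, with $\sigma$ multiplied by a constant depending on $\gamma-\rho'$ and $p$. It therefore suffices to treat $G$, with tolerance $\sigma=(8K+2A)^{-p}$.

We claim that the pair produced at stage $i$ satisfies

$$\|v+t_ix\|\le t_i,\qquad\|v\|\le2Kt_i.\tag{23}$$

The second inequality follows from the first, by applying Proposition 1(c) to this pair and $(x^*,0)$, where $x^*$ is a zero of norm at most $1$.

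At stage $0$, the same comparison gives $\|v\|\le K(1+\sigma\|v\|)$. Hence $\|v\|\le2K$ and $\|v+x\|\le2K\sigma\le1$.

If (23) holds at stage $i$, then
$$\|v+t_{i+1}x\|\le(1-s)\|v+t_ix\|+s\|v\|\le3t_{i+1}.$$
Moreover, $t_i\le2t_{i+1}$ gives
$$\sigma\,(2\|v\|+2At_{i+1})^p\le t_{i+1}^p=t_{i+1}\beta^{-i-1}.$$
Lemma 5 therefore yields (23) at stage $i+1$.

Stages $0,\dots,i$ use at most $2(J+1)^i$ subproblems and produce a residual at most $2K(1-s)^i$. The theorem follows with $C_2=\log(J+1)/\log(1/(1-s))$. □

We can now make (4) precise. Call an order $p\ge1$ *sufficient for* $\kappa$ if there are $\sigma>0$ and $\Gamma\ge1$ with the following property. For every $\varepsilon>0$, some method using a bounded number of subproblems, with parameters in $[1/\Gamma,\Gamma]$, outputs a point with $\|T(x)\|\le\varepsilon$ with probability at least $1/2$. It must do so for every $1$-Lipschitz $\kappa$-sectorial $T:\ell^2\to\ell^2$ with a zero in the unit ball, and for every rule giving admissible answers. Let $p^*(\kappa)$ be the infimum of the sufficient orders.

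COROLLARY 3. *The order $p=1$ is sufficient for $\kappa\in[0,1)$ if and only if $\kappa=0$. For $0<\kappa<1$,*
$$1+cKe^{-C/\kappa}\le p^*(\kappa)\le\frac{K+1}{2}.$$
*In particular, $p^*(\kappa)\to1$ as $\kappa\to0$, and $p^*(\kappa)/K$ lies between two positive absolute constants.*

*Proof.* For $\kappa>0$, combine Corollary 2 and Theorem 2.

For $\kappa=0$, use the hybrid step of [9, 18], namely $z^+=z-v$, with $\gamma=1$, $\sigma=1/4$, and initial center $0$. Monotonicity gives $\langle z-x^*,v\rangle\ge\frac34\|v\|^2$, so that
$$\|z^+-x^*\|^2\le\|z-x^*\|^2-\tfrac12\|v\|^2.$$
One of the first $k$ answers therefore satisfies $\|v\|^2\le2/k$. □
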